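# POINT-BASED CRITERIA, OUTSIDE INFINITE CODIMENSION, FOR ALL ELEMENTARY LOCAL PROPERTIES OF GENERALIZED EQUATIONS WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional generalized equations built from a $C^\infty$ map $u$. A property is called elementary if it can be written with finitely many real quantifiers and polynomial inequalities in values and derivatives of $u$. Metric subregularity, calmness and the Aubin property are of this kind, also for normal cone mappings and local solution mappings of problems that satisfy no constraint qualification. For every elementary local property and every $c$, we find an order $r$ such that, outside a semialgebraic set of $r$-jets of codimension at least $c$, the map $u$ has the property exactly when its Taylor polynomial does. Outside that set, the property is therefore characterized by finitely many polynomial inequalities in the derivatives at the reference point. Exact moduli are determined in the same way. One hypothesis suffices for all properties: all but finitely many Taylor coefficients of $u$ are algebraically independent. We also treat elementary properties on a whole cube. For every member of a generic finite-parameter family, such a property is decided, among nearby data, by finitely many derivatives at finitely many points.

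**Key words.** metric subregularity, calmness, point-based criterion, finite determinacy, transfer principle

**AMS subject classifications.** 90C31, 49J53, 58K40, 03C64

## 1. Introduction

Let $F:X\rightrightarrows Y$ be a multifunction between Euclidean spaces, and let $a$ solve the generalized equation

$$\text{(GE)}\qquad b\in F(x).$$

The equation is metrically subregular at $a$ (see [5]) when, for some $\tau>0$,

$$d(x,F^{-1}(b))\le \tau\, d(b,F(x))\quad\text{for all } x \text{ near } a. \tag{1.1}$$

The infimum of such $\tau$ is the modulus $\operatorname{subreg}F(a,b)\in[0,+\infty]$. It is finite exactly when $F^{-1}$ is calm at $(b,a)$.

For the stronger property of metric regularity, Mordukhovich [15] gave a criterion and a modulus formula at the single point $(a,b)$. Zheng and Ng [20] sought their counterparts for (1.1). Building on Ioffe [11], they obtained an upper estimate of the modulus and sufficient conditions in terms of coderivatives outside the solution set. Their necessity results assume that $F$ is convex. Later, Gfrerer [7] gave sufficient conditions using first and second derivatives at $a$, and Kruger [13] gave exact characterizations using nonlocal slopes near $a$. The same search for point-based criteria arises for each regularity notion of variational analysis. It is usually carried out one notion at a time, under a constraint qualification.

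We take "point-based" literally. Suppose that $F=F_u$ is built from a smooth map $u$. We ask whether finitely many derivatives of $u$ at the reference point decide the property. This cannot hold for all $u$, since even the full Taylor series may fail to decide (1.1) (Example 4.1). We show that the failures have infinite codimension, and that this is true of *every* local property with an elementary definition. Here "elementary" means first-order in the sense of logic; section 2 gives the definition.

Our main result, Theorem 4.1, says that for each such property and each $c$ there is an $r$ for which

$$u \text{ has the property}\iff T_ru \text{ has the property}, \tag{1.2}$$

provided that the Taylor polynomial $T_ru$ avoids a semialgebraic set of codimension at least $c$. The right side is a semialgebraic condition on $T_ru$. Under the same kind of restriction we obtain (Theorem 4.2)

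$$\operatorname{subreg}F_u(a,b)=\operatorname{subreg}F_{T_ru}(a,b), \tag{1.3}$$

and likewise for any other elementary modulus. The graph of $F_u$ may itself be defined with quantifiers. For instance, $F_u$ may contain the limiting normal cone to a degenerate constraint set.

For suitable $r$, the restriction is met at every point for every member of almost every finite-parameter family. It is also met whenever all but finitely many Taylor coefficients are algebraically independent (Corollary 4.1). Any finite part of the Taylor series may thus be arbitrarily degenerate. Theorem 4.3 is a counterpart for properties on a whole cube. It implies that an elementary statement valid for all polynomial data is valid for every member of a generic smooth family.

Two lines of earlier work are close to ours. The first is finite determinacy outside infinite codimension. Tougeron [18] proved it for contact equivalence, and Thom [17] and Varchenko [19] for topological equivalence; see also [16]. We borrow from this tradition the idea of gaining codimension from generic higher order terms. Those theorems concern specific equivalence relations, which need not preserve metric properties or their moduli. Arnold [1] asked which local problems admit algebraic criteria on jets, and showed [2] that Lyapunov stability does not. Some restriction on the property in (1.2) is therefore necessary.

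The second line is the model theory of generic functions. Grigoriev [8] proved that a restricted smooth function from a residual set generates a model complete, o-minimal structure. Le Gal [14] derived o-minimality from a transcendence condition imposed at all finite sets of points; the hypothesis of Corollary 4.1(i) is a one-point analogue. Koiran [12] studied the theory of generic complex polynomials of large degree. Our use of divided differences to handle colliding points comes from Grigoriev and Yakovenko [9] and from [8].

The results of [8, 14] describe the sets definable from one function. Here we compare two functions, and we do so along an arbitrarily degenerate semialgebraic stratum of data. The tool for this is Proposition 3.1, which allows any number of quantifier alternations.

## 2. Preliminaries

Let $\mathcal U=C^\infty(\mathbb R^n,\mathbb R^m)$, with the metrizable topology of locally uniform convergence of all derivatives. Polynomial maps are dense in $\mathcal U$. Let $J_r$ be the space of polynomial maps of total degree at most $r$, and let $T_ru\in J_r$ be the Taylor polynomial of $u$ at $0$. We write $B(x,\varepsilon)$ for an open ball.

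*Unless stated otherwise, semialgebraic sets are defined with rational coefficients.* Real constants will be treated as parameters. A *stratum* is a semialgebraic embedded $C^\infty$ submanifold of pure dimension. We use the following standard facts [3, 6].

- **(S1)** Sets defined from semialgebraic sets by connectives and real quantifiers are semialgebraic. Every semialgebraic set is a finite disjoint union of strata.
- **(S2)** If $A\ne\emptyset$ is semialgebraic, then $\dim(\overline A\setminus A)<\dim A$. A semialgebraic subset of a stratum $V$ is nowhere dense in $V$ if and only if it has empty interior in $V$, if and only if its dimension is less than $\dim V$.
- **(S3)** For a semialgebraic map, the set $B$ of points whose fiber has dimension $e$ is semialgebraic, and its preimage has dimension $\dim B+e$.
- **(S4)** The coordinates of a point of a semialgebraic set $A$ have transcendence degree at most $\dim A$ over $\mathbb Q$.

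**LEMMA 2.1.** *Let $M$ be a stratum and let $Z\subset M\times(0,+\infty)$ be semialgebraic with $\dim Z\le\dim M$. Then $\{q\in M\mid (q,0)\in\overline Z\}$ has dimension less than $\dim M$.*

*Proof.* Its product with $\{0\}$ lies in $\overline Z\setminus Z$. Apply (S2). □

An *elementary formula* $\varphi(u,\lambda,\delta)$ has a parameter $\lambda\in\mathbb R^k$, a radius $\delta>0$, and finitely many quantified real variables. Each quantified variable ranges over either $\mathbb R$ or $(-\delta,\delta)$. The formula is built with connectives and quantifiers from polynomial equations and inequalities with rational coefficients. These involve $\lambda$, $\delta$, the quantified variables, and values $\partial^\beta u_i(x)$, where $x$ is an $n$-tuple of variables ranging over $(-\delta,\delta)$.

An *elementary local property* of $(u,\lambda)$ is a statement of the form

$$\varphi(u,\lambda,\delta)\ \text{ holds for all sufficiently small } \delta>0. \tag{2.1}$$

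By (S1), the pairs $(u,\lambda)\in J_r\times\mathbb R^k$ satisfying (2.1) form a semialgebraic set.

Let $P_d$ be the space of polynomial maps of degree less than $d$ in each variable, with $P_0=\{0\}$. For a list $w\in\mathbb R^d$, repetitions allowed, define the tensor product interpolant $H_wu\in P_d$ by

$$H_wu(x)=\sum_{\alpha\in\{1,\dots,d\}^n}c_\alpha(u,w)\prod_{i=1}^n\prod_{j<\alpha_i}(x_i-w_j). \tag{2.2}$$

The Newton coefficient $c_\alpha(u,w)$ is the mixed divided difference of $u$ with nodes $w_1,\dots,w_{\alpha_i}$ in the $i$th variable. Containment of lists will always count multiplicities.

**LEMMA 2.2.**

(i) *$H_wu$ is linear in $u$ and smooth in $w$. It and its $w$-derivatives are continuous on $\mathbb R^d\times\mathcal U$. On $\mathbb R^d\times P_R$ it is a polynomial map with rational coefficients.*

(ii) *$H_wu$ is the unique $p\in P_d$ such that $\partial^\beta p(x)=\partial^\beta u(x)$ whenever each $x_i$ occurs in $w$ more than $\beta_i$ times. Hence the order of $w$ is irrelevant, and $H_wH_v=H_w$ if $v$ contains $w$.*

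(iii) *Suppose that $v$ contains $w$ and one further copy of $w_j$, and put $q=H_vu$. Then $w'\mapsto H_{w'}u$ and $w'\mapsto H_{w'}q$ have the same value and the same $j$th partial derivative at $w'=w$.*

*Proof.* Apply the one-variable theory [4] in each variable. Part (i) follows from the Hermite–Genocchi integral formula, and (ii) is Hermite interpolation. For (iii), differentiating a divided difference in a node repeats that node once more. Thus $\partial c_\alpha/\partial w_j$ is a sum of mixed divided differences on sublists of $v$. By (ii), these agree for $u$ and $q$. □

## 3. Stability of elementary conditions

Fix $k$. A *state of length $d$* is a quadruple $z=(\lambda,\delta,w,u)$ with $\lambda\in\mathbb R^k$, $\delta>0$, $w\in\mathbb R^d$ and $u\in\mathcal U$. We write $(z,\eta)$ for the state obtained by appending a list $\eta$ to $w$. Put

$$E_d=\mathbb R^k\times(0,+\infty)\times\mathbb R^d\times P_d,\qquad \Theta(z)=(\lambda,\delta,w,H_wu)\in E_d .$$

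For $V\subset E_d$, let $[V]=\Theta^{-1}(V)$, and let $[V]_R$ consist of the states in $[V]$ with $u\in P_R$.

Define $\rho:E_{d+e}\to E_d$ by $\rho(\lambda,\delta,w,\eta,p)=(\lambda,\delta,w,H_wp)$. Then $\rho\,\Theta(z,\eta)=\Theta(z)$. Let $V^{(e)}$ be the part of $\rho^{-1}(V)$ on which $\eta\in[-\delta,\delta]^e$.

The Newton coefficients give a polynomial change of coordinates with polynomial inverse, in which $\rho$ is a coordinate projection. Padding $w$ with zeros shows the same for $\Theta$ on states with $u\in P_R$, where $R\ge d$. Consequently, if $V$ is a stratum, then so are $\rho^{-1}(V)$ and $[V]_R$, and $\Theta:[V]_R\to V$ is a submersion. Also,

$$[\overline W]_R=\overline{[W]_R}\qquad(W\subset E_d,\ R\ge d), \tag{3.1}$$

where closures are taken within $\{\delta>0\}$.

Let $V\subset E_d$ be a stratum. The *shadow* of a semialgebraic set $W\subset V^{(e)}$ is

$$\operatorname{sh}W=\{z\in[V]\mid \Theta(z,\eta)\in W\text{ for some }\eta\}.$$

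Each set $\operatorname{sh}W\cap[V]_R$ is semialgebraic. The shadow is *thin* if this set is nowhere dense in $[V]_R$ for all large $R$. A *wall of $V$* is a thin shadow of a set $W$ that is closed in $V^{(e)}$. Thus a wall consists of smooth states, but its smallness is tested on polynomials only.

**LEMMA 3.1.** *Let $V\subset E_d$ be a stratum.*

(i) *Walls are closed in $[V]$, and finite unions of walls are walls.*

(ii) *Every thin shadow is contained in a wall.*

(iii) *Fix a semialgebraic relation. The set of $z\in[V]$ for which the value and first derivative of $\Theta(z,\cdot)$ satisfy this relation at some $\eta\in[-\delta,\delta]^e$ is a shadow.*

*Proof.* (i) If $z_i\to z$ in $[V]$, the corresponding lists $\eta_i$ are bounded. Closedness follows by passing to a subsequence and using the continuity of $\Theta$. For unions, replace each $W$ by a suitable $W^{(e')}$. This leaves its shadow unchanged and makes all the lengths equal.

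(ii) Let $R\ge d+e$. By (3.1), the part of $\operatorname{sh}(\overline W\cap V^{(e)})$ in $[V]_R$ lies in the closure of $\operatorname{sh}W\cap[V]_R$.

(iii) By Lemma 2.2(iii), the value and derivative in question are polynomial functions of $\Theta(z,\eta,\eta)$. The set is therefore the shadow of a subset of $V^{(2e)}$. □

For a stratum $S\subset V^{(e)}$ and $z\in[V]$, put $S(z)=\{\eta\mid\Theta(z,\eta)\in S\}$. The next lemma shows that, off a wall, points of $S(z)$ persist under perturbation and can be moved off any given wall of $S$.

**LEMMA 3.2.** *Let $V\subset E_d$ and $S\subset V^{(e)}$ be strata, and let $\Omega_S$ be a wall of $S$. There is a wall $\Omega$ of $V$ such that the following hold for all $z\in[V]\setminus\Omega$.*

(i) *For each $\eta\in S(z)$ there is a continuous selection $\eta(z')\in S(z')$, defined for $z'\in[V]$ near $z$, with $\eta(z)=\eta$.*

(ii) *The set $\{\eta\in S(z)\mid (z,\eta)\notin\Omega_S\}$ is dense in $S(z)$.*

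*Proof.* Put $M=\rho^{-1}(V)\subset E_{d+e}$. Call $\eta\in S(z)$ *regular* if $\Theta(z,\cdot):\mathbb R^e\to M$ is transversal to $S$ at $\eta$. Tangent bundles of strata are semialgebraic. By Lemma 3.1(iii), the states for which $S(z)$ has a nonregular point form a shadow.

For $R\ge d+e$, the map

$$\Theta:[V]_R\times\mathbb R^e=[M]_R\to M$$

is a submersion. By the parametric transversality theorem [10, Chapter 3], almost every $z\in[V]_R$ has only regular points. The shadow is therefore thin. We include in $\Omega$ a wall containing it.

Near a point $\Theta(z,\eta)\in S$, write $S$ as the zero set of a smooth submersion $G$ on $M$. The map $(z',\eta')\mapsto G(\Theta(z',\eta'))$ and its $\eta'$-derivative are continuous. At a regular point this derivative is surjective. The implicit function theorem with a continuous parameter now gives (i). Moreover, near a regular point, $S(z)$ is a smooth manifold of dimension

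$$\nu=e-\operatorname{codim}_MS=\dim[S]_R-\dim[V]_R. \tag{3.2}$$

To prove (ii), write $\Omega_S=\operatorname{sh}W'$ with $W'\subset S^{(e')}\subset V^{(e+e')}$. Split $W'$ into finitely many strata $S'$. As above, enlarge $\Omega$ so that all points of each $S'(z)$ are regular when $z\notin\Omega$. Let $\pi:S'(z)\to S(z)$ be the projection $(\eta,\eta')\mapsto\eta$.

For a fixed $S'$, let $B$ be the set of $z\in[V]$ for which there is a regular point $(\eta,\eta')\in S'(z)$ such that $\eta$ is regular in $S(z)$ and $\pi$ is a submersion at $(\eta,\eta')$. The tangent spaces involved are determined by the value and first derivative of $\Theta(z,\cdot,\cdot)$. Hence $B$ is a shadow, by Lemma 3.1(iii).

If $z\in B\cap[V]_R$, the fiber of $\Omega_S\cap[S]_R$ over $z$ contains a manifold of dimension $\nu$. For large $R$, (S3) therefore gives

$$\dim(B\cap[V]_R)+\nu\le\dim(\Omega_S\cap[S]_R)<\dim[S]_R .$$

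By (3.2), $B$ is thin. For each $S'$, add to $\Omega$ a wall containing $B$.

Now let $z\notin\Omega$. Every point of every map $\pi:S'(z)\to S(z)$ is critical. By Sard's theorem, each image has measure zero in $S(z)$; if $\nu=0$, each image is empty. The union of these finitely many images is exactly $\{\eta\in S(z)\mid(z,\eta)\in\Omega_S\}$. This proves (ii). □

Let $V^+$ be the part of $V^{(1)}$ on which the new entry $t$ satisfies $|t|<\delta$. It is a stratum. The next lemma describes how a wall of $V^+$ meets the $t$-axis.

**LEMMA 3.3.** *Let $V\subset E_d$ be a stratum and let $\Omega^+$ be a wall of $V^+$. There are an integer $e$ and a finite family $\mathcal S$ of strata in $V^{(1+e)}$ with the following property.*

*Given any walls $\Omega_S$ of the strata $S\in\mathcal S$, there is a wall $\Omega$ of $V$ such that each $z\in[V]\setminus\Omega$ admits a neighborhood $\mathcal N$ in $[V]$, continuous maps $t_0<\dots<t_s$ and $\eta_0,\dots,\eta_s$ on $\mathcal N$, and strata $S_0,\dots,S_s\in\mathcal S$ satisfying, for all $z'=(\lambda',\delta',w',u')\in\mathcal N$:*

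(a) *$t_0(z')=-\delta'$, $t_s(z')=\delta'$, and $(z',t)\notin\Omega^+$ whenever $t_{i-1}(z')<t<t_i(z')$;*

(b) *$(z',t_i(z'),\eta_i(z'))\in[S_i]\setminus\Omega_{S_i}$ for each $i$.*

*Proof.* Write $\Omega^+=\operatorname{sh}W^+$ with $W^+$ closed in $(V^+)^{(e)}$. Adjoin to $W^+$ all points of $V^{(1+e)}$ with $|t|=\delta$. The resulting set $W$ is closed in $V^{(1+e)}$. Let $\mathcal S$ be a finite partition of $W$ into strata, and put

$$T(z)=\{t\mid\Theta(z,t,\eta)\in W\text{ for some }\eta\}=\{-\delta,\delta\}\cup\{t\mid(z,t)\in\Omega^+\}.$$

The multifunction $T$ is locally bounded and has closed graph over $[V]$. It is therefore upper semicontinuous.

We first show that points of $T$ can collide only over a thin shadow. Let $D\subset V^{(2+2e)}$ be the semialgebraic set for which

$$\Theta(z,t,\eta,t',\eta')\in D\iff t<t',\quad \Theta(z,t,\eta)\in W,\quad \Theta(z,t',\eta')\in W .$$

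It is well defined by Lemma 2.2(ii). Let $D_0$ be the part of $\overline D\cap V^{(2+2e)}$ where $t=t'$. For large $R$, put

$$Z=\{(z,t'-t)\mid z\in[V]_R,\ t,t'\in T(z),\ t<t'\}.$$

Since $\Omega^+$ is thin, $\dim(\Omega^+\cap[V^+]_R)\le\dim[V]_R$. By (S3), the states in $[V]_R$ with infinite $T(z)$ form a set of dimension less than $\dim[V]_R$. The fibers of $Z$ have dimension at most one over that set and are finite elsewhere. Thus $\dim Z\le\dim[V]_R$.

By (3.1), each $z\in\operatorname{sh}D_0\cap[V]_R$ satisfies $(z,0)\in\overline Z$. Lemma 2.1 shows that $\operatorname{sh}D_0$ is thin.

Let $\Omega$ be a wall containing $\operatorname{sh}D_0$ and the walls given by Lemma 3.2 for all pairs $(S,\Omega_S)$. Fix $z\in[V]\setminus\Omega$. There is an $\varepsilon>0$ such that

$$\text{distinct points of }T(z')\text{ are at least }\varepsilon\text{ apart, for all }z'\in[V]\text{ near }z. \tag{3.3}$$

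Otherwise there would be $z_i\to z$ and bounded lists with $\Theta(z_i,t_i,\eta_i,t_i',\eta_i')\in D$ and $t_i'-t_i\to0$. A convergent subsequence would give $z\in\operatorname{sh}D_0$.

In particular, $T(z)$ is a finite set $\{t_0<\dots<t_s\}$. For each $i$, choose $S_i\in\mathcal S$ and $\eta_i$ with $(t_i,\eta_i)\in S_i(z)$. Nearby points of $S_i(z)$ have the same first coordinate, because $T(z)$ is finite. By Lemma 3.2(ii), we may therefore assume that $(z,t_i,\eta_i)\notin\Omega_{S_i}$.

Lemma 3.2(i) continues this point to $(t_i(z'),\eta_i(z'))\in S_i(z')$. Since $\Omega_{S_i}$ is closed, (b) holds near $z$. Upper semicontinuity and (3.3) give $T(z')=\{t_0(z'),\dots,t_s(z')\}$ near $z$, which proves (a). □

A *condition of length $d$* is a statement about states of length $d$ of the form

$$Q_1t_1\in(-\delta,\delta)\ \cdots\ Q_qt_q\in(-\delta,\delta):\quad\Theta(z,t_1,\dots,t_q)\in A, \tag{3.4}$$

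where each $Q_i$ is $\forall$ or $\exists$ and $A\subset E_{d+q}$ is semialgebraic. By Lemma 2.2(ii), a condition can be regarded as a condition on longer states that ignores the extra entries. This does not change $q$.

Every elementary formula is equivalent to a condition of length $0$. To see this, put it in prenex form and replace each variable ranging over $\mathbb R$ by $t/(\delta^2-t^2)$, where $|t|<\delta$. If derivatives of order at most $j$ occur, append $j$ existentially quantified copies of each variable, each required to equal that variable. By Lemma 2.2(ii), all the values $\partial^\beta u_i(x)$ in the formula can then be read from the interpolant.

**PROPOSITION 3.1.** *For every condition $\varphi$ of length $d$ and every stratum $V\subset E_d$, there is a wall $\Omega$ of $V$ such that the truth value of $\varphi$ is locally constant on $[V]\setminus\Omega$.*

*Proof.* We use induction on $q$ in (3.4), for all $d$ and $V$ at once. If $q=0$, the boundary of $A\cap V$ relative to $V$ is closed in $V$ and is nowhere dense by (S2). Its shadow, with $e=0$, is the required wall.

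Let $q>0$. Negating $\varphi$ if necessary, write it as $\exists t\in(-\delta,\delta)\,\psi(z,t)$. The induction hypothesis for $\psi$ and $V^+$ gives a wall $\Omega^+$. Take $\mathcal S$ from Lemma 3.3. For each $S\in\mathcal S$, regard $\psi$ as a condition on $(z,t,\eta)$ and apply the induction hypothesis to obtain a wall $\Omega_S$. Let $\Omega$ be the wall then given by Lemma 3.3.

Fix $z\in[V]\setminus\Omega$ and choose $t_i^*\in(t_{i-1}(z),t_i(z))$. Let $z'\in[V]$ be close to $z$. By (a), the truth value of $\psi(z',\cdot)$ is locally constant, hence constant, on $(t_{i-1}(z'),t_i(z'))$. This value is that of $\psi(z',t_i^*)$, which equals that of $\psi(z,t_i^*)$. By (b), $\psi(z',t_i(z'))$ is equivalent to $\psi(z,t_i(z))$.

These intervals, together with the points $t_i(z')$ for $0<i<s$, cover $(-\delta',\delta')$. Hence $\varphi(z')$ is equivalent to $\varphi(z)$. □

## 4. Point-based criteria for generalized equations

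We can now prove the main result.

**THEOREM 4.1.** *Let $\varphi(u,\lambda,\delta)$ be an elementary formula and let $c\in\mathbb N$. There are an integer $r$ and a closed semialgebraic set $\Sigma\subset J_r$ of codimension at least $c$ with the following property. If $u\in\mathcal U$ and $T_ru\notin\Sigma$, then for every $\lambda\in\mathbb R^k$ there is a $\delta_0>0$ such that*

$$\varphi(u,\lambda,\delta)\iff\varphi(T_ru,\lambda,\delta)\qquad(0<\delta<\delta_0). \tag{4.1}$$

*In particular, there is a semialgebraic set $A\subset J_r\times\mathbb R^k$ such that, whenever $T_ru\notin\Sigma$, property (2.1) holds if and only if $(T_ru,\lambda)\in A$.*

*Proof.* Write $H^d$ for $H_w$ with $w=0\in\mathbb R^d$. Thus $H^du$ is the part of the Taylor series of degree less than $d$ in each variable. We prove the following by induction on $c$.

$(*)$ There are $d\ge1$ and a semialgebraic set $\Gamma\subset\mathbb R^k\times P_d$ of codimension at least $c$ such that, if $(\lambda,H^du)\notin\Gamma$ and $H^dv=H^du$, then $\varphi(u,\lambda,\delta)$ and $\varphi(v,\lambda,\delta)$ are equivalent for all small $\delta$.

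For $c=0$, take the whole space as $\Gamma$. Suppose that $(*)$ holds for $c$, and split $\Gamma$ into finitely many strata $C$. For each $C$, consider the stratum

$$V=\{(\lambda,\delta,0,p)\mid(\lambda,p)\in C,\ \delta>0\}\subset E_d .$$

Regard $\varphi$ as a condition of length $d$. Let $\Omega=\operatorname{sh}W$, with $W\subset V^{(e)}$, be the wall given by Proposition 3.1. Choose one $R$ such that, for every $C$, we have $R\ge d+e$ and the set $Z=\Omega\cap[V]_R$ is nowhere dense in $[V]_R$.

Put

$$\widehat C=\{(\lambda,q)\in\mathbb R^k\times P_R\mid(\lambda,H^dq)\in C\}.$$

This is a stratum of codimension at least $c$. We identify $[V]_R$ with $\widehat C\times(0,+\infty)$, so that $\dim Z\le\dim\widehat C$. By Lemma 2.1, the set

$$C_0=\{(\lambda,q)\in\widehat C\mid(\lambda,q,0)\in\overline Z\}$$

has codimension at least $c+1$. Let $\Gamma'$ be the union of the sets $C_0$. We verify $(*)$ for $R$ and $\Gamma'$.

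Suppose that $(\lambda,H^Ru)\notin\Gamma'$ and $H^Rv=H^Ru$. If $(\lambda,H^du)\notin\Gamma$, the induction hypothesis applies. Otherwise $(\lambda,H^du)$ lies in some $C$. Put $u_s=(1-s)u+sv$. The states $(\lambda,\delta,0,u_s)$, $0\le s\le1$, form a path in $[V]$. We claim that this path avoids $\Omega$ for all small $\delta$.

If not, there are $\delta_i\to0$, $s_i\in[0,1]$ and $\eta_i\in[-\delta_i,\delta_i]^e$ with

$$\Theta(\lambda,\delta_i,(0,\eta_i),u_{s_i})\in W .$$

Let $q_i\in P_R$ interpolate $u_{s_i}$ on the list consisting of $R-e$ zeros followed by $\eta_i$. By Lemma 2.2(ii), the last inclusion remains true with $q_i$ in place of $u_{s_i}$. Hence $(\lambda,q_i,\delta_i)\in Z$. Since $\eta_i\to0$ and $H^Rv=H^Ru$, Lemma 2.2(i) gives $q_i\to H^Ru$. Thus $(\lambda,H^Ru)\in C_0$, a contradiction.

For small $\delta$, Proposition 3.1 now shows that the truth value of $\varphi$ is constant along the path. This proves $(*)$.

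Finally, apply $(*)$ with $c+k$ in place of $c$. The projection of $\Gamma$ to $P_d$ has codimension at least $c$. Put $r=n(d-1)$, and let $\Sigma$ be the closure of the preimage of that projection under the linear surjection $H^d:J_r\to P_d$. Taking $v=T_ru$ gives (4.1). The last assertion follows from (S1). □

The theorem remains true if $r$ is increased and $\Sigma$ is replaced by its preimage under truncation. Finitely many formulas can therefore be treated together. The next corollary gives two ways of avoiding $\Sigma$ without computing it.

**COROLLARY 4.1.** *Let $r$ and $\Sigma$ be given by Theorem 4.1 for $\varphi$ and $c$.*

(i) *Suppose that the Taylor coefficients of $u$ at $0$ are algebraically independent over $\mathbb Q$ after fewer than $c$ of them are deleted. Then $T_ru\notin\Sigma$. Hence, if all but finitely many coefficients are algebraically independent, each elementary local property of $u$ is decided by a finite jet of $u$.*

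(ii) *Let $U\in C^\infty(\mathbb R^n\times\mathbb R^l,\mathbb R^m)$ and $c>n+l$. For almost every $p\in J_r$, all the maps*

$$u=U(x_0+\cdot\,,\mu)+p(x_0+\cdot),\qquad (x_0,\mu)\in\mathbb R^{n+l},$$

*satisfy $T_ru\notin\Sigma$.*

*Proof.* In (i), the coefficients of $T_ru$ have transcendence degree greater than $\dim J_r-c$. Apply (S4).

In (ii), the equation $T_ru=q$ determines $p$ as a smooth function of $(x_0,\mu,q)$. The excluded polynomials form the image of $\mathbb R^{n+l}\times\Sigma$ under this function. That set is a finite union of manifolds of dimension less than $\dim J_r$, so its image has measure zero. □

We return to (GE). Let $\lambda$ list $a$, $b$ and any other real constants of the problem. We suppress $\lambda$ in the notation $F_u:X\rightrightarrows Y$. Call this family *elementary* if a single elementary formula, with parameters $(\lambda,x,y)$, is equivalent to $y\in F_u(x)$ whenever $\delta>0$, $x\in B(a,\delta)$ and $y\in B(b,\delta)$.

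In the following examples, $u$ collects the smooth maps, translated so that the reference point is the origin. The multifunction $Q$ and the closed set $K$ are semialgebraic with arbitrary real coefficients.

1. The mapping $F_u(x)=g(x)+Q(x)$ is elementary. So are Karush–Kuhn–Tucker systems for the constraint $g(x)\in K$, in which derivatives of the data occur and multipliers are among the unknowns.
2. The mapping $F_u(x)=h(x)+N(g^{-1}(K),x)$ is elementary, where $N$ is the Fréchet, limiting or Clarke normal cone. Each cone has a definition by finitely many quantifiers that uses only the part of $g^{-1}(K)$ near $x$. No constraint qualification is needed.
3. Let $F_u(x)$ be the set of $y$ for which $x$ is a local minimizer of $f(\cdot,y)$ subject to $g(\cdot,y)\in K$. This family is elementary. Its subregularity is the calmness of the local solution mapping.

**THEOREM 4.2.** *Let $F_u$ be an elementary family and let $c\in\mathbb N$. There are an integer $r$ and a closed semialgebraic set $\Sigma\subset J_r$ of codimension at least $c$ such that, if $T_ru\notin\Sigma$ and $b\in F_u(a)$, then $b\in F_{T_ru}(a)$ and*

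$$\operatorname{subreg}F_u(a,b)=\operatorname{subreg}F_{T_ru}(a,b).$$

*The right side is a semialgebraic function of $(T_ru,\lambda)$ with values in $[0,+\infty]$.*

*More generally, let $\omega(u,\lambda)\in[0,+\infty]$ be any quantity for which "$\omega(u,\lambda)\le\sigma$" is an elementary local property with parameter $(\lambda,\sigma)$. Then $r$ and $\Sigma$ can be chosen so that $\omega(u,\lambda)=\omega(T_ru,\lambda)$ whenever $T_ru\notin\Sigma$.*

*Proof.* For every $\sigma\ge0$ and $\delta>0$, the statement "$b\in F_u(a)$ and $\operatorname{subreg}F_u(a,b)\le\sigma$" is equivalent to the conjunction of $b\in F_u(a)$ with

$$\begin{gathered}\forall\tau>\sigma\ \ \exists\varepsilon\in(0,\delta/2)\ \ \forall x\in B(a,\varepsilon)\ \ \forall y\in F_u(x)\cap B(b,\delta)\ \ \forall\gamma>\tau\|y-b\|\\ \exists x'\in B(a,\delta):\quad b\in F_u(x')\ \text{ and }\ \|x-x'\|<\gamma .\end{gathered}$$

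Indeed, solutions outside $B(a,\delta)$ are farther from $x$ than $a$ is. Values $y$ outside $B(b,\delta)$ cannot violate (1.1) once $\varepsilon\le\tau\delta$.

This formula is elementary. Apply Theorem 4.1 to it and to the formula $b\in F_u(a)$. Since $\Sigma$ does not depend on $\sigma$, the two moduli are equal. Semialgebraicity follows from (S1). The same argument applies to $\omega$. □

The last assertion covers the moduli of metric regularity, of the Aubin property and of isolated calmness. It also covers the best constant in the outer coderivative condition of [20, Theorem 3.2]. Each is defined by finitely many quantifiers from the graph near $(a,b)$.

The following example shows that the theorems apply to degenerate problems, that the exceptional set cannot be removed, and that $r$ must grow with $c$.

*Example 4.1.* Let $n=m=1$ and $a=b=(0,0)$, and put

$$F_u(x)=(-x_2,\ x_2-u(x_1))+\mathbb R^2_+,\qquad u(0)=u'(0)=0 .$$

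Then (GE) reads $0\le x_2\le u(x_1)$. The two constraint gradients at $a$ are opposite, so metric regularity fails.

If $u\ge0$ near $0$, moving $x_2$ alone gives (1.1) with $\tau=1$. Suppose instead that $u(t)<0$ for all small $t$ of one sign. For these $t$, the point $(t,0)$ has residual $o(|t|)$ and distance $|t|$ from the solution set, so (1.1) fails.

Thus, for $u(t)=\kappa t^j+o(t^j)$ with $j\ge2$ and $\kappa\ne0$, the equation is subregular exactly when $j$ is even and $\kappa>0$. Each such leading term is compatible with the hypothesis of Corollary 4.1(i).

On the other hand, $u=0$ gives a subregular equation and $u(t)=-e^{-1/t^2}$ does not, although their Taylor series agree. Hence $\Sigma$ must contain the zero jet, which forces $r+1\ge c$.

Global error bounds and global solution mappings depend on $u$ away from the reference point. For such properties we fix $\delta=1$ and allow finitely many points.

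**THEOREM 4.3.** *Let $\varphi$ be an elementary formula and let $l\ge0$. There are integers $r$ and $N$ and an open dense set $\mathcal G\subset C^\infty(\mathbb R^n\times\mathbb R^l,\mathbb R^m)$ with the following property.*

*Let $U\in\mathcal G$, $\mu\in(-1,1)^l$ and $\lambda\in\mathbb R^k$, and put $u=U(\cdot,\mu)$. There are a set $\Xi\subset[-1,1]^n$ of at most $N$ points and a neighborhood $\mathcal N$ of $u$ in $\mathcal U$ such that*

$$\varphi(v,\lambda,1)\iff\varphi(u,\lambda,1)$$

*for every $v\in\mathcal N$ whose derivatives up to order $r$ agree with those of $u$ on $\Xi$. There are polynomial maps $v$ of this kind arbitrarily close to $u$.*

*Proof.* We first prove the following by induction on $j$.

$(**)$ For every stratum $V\subset E_d$ and every condition $\psi$ of length $d+j$, there are a wall $\Omega$ of $V$ and an integer $L$ with this property. For each $z=(\lambda,\delta,w,u)\in[V]\setminus\Omega$ and each $t\in(-\delta,\delta)^j$, there is a list $\zeta$ of at most $L$ numbers in $[-\delta,\delta]$ such that the truth value of $\psi(z,t)$ is unchanged when $u$ is replaced by any sufficiently close $v$ with $H_{(w,\zeta)}v=H_{(w,\zeta)}u$.

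For $j=0$, this is Proposition 3.1 with $\zeta$ empty. Let $j>0$. The case $j-1$ for $V^+$ gives a wall $\Omega^+$. Take $\mathcal S$ from Lemma 3.3. Apply the case $j-1$ to each $S\in\mathcal S$, with $\psi$ ignoring the entries $\eta$, to obtain walls $\Omega_S$. Let $\Omega$ be the resulting wall in Lemma 3.3.

For $z\notin\Omega$ and any first coordinate $t_1$, either $(z,t_1)\in[V^+]\setminus\Omega^+$, or $(z,t_1,\eta)\in[S]\setminus\Omega_S$ for some $S$ and $\eta$. In either case, prefix $t_1$ or $(t_1,\eta)$ to the list supplied by the induction hypothesis. Its length is bounded because $\mathcal S$ is finite. This proves $(**)$.

Now work with maps $U$ of $n+l$ variables and no parameter $\lambda$. Take $d=0$ and $V=\{\delta=1\}$. After the substitution $\lambda_i=t_i/(1-t_i^2)$, the statement $\varphi(U(\cdot,\mu),\lambda,1)$ is given on $[V]$ by a condition in the $l+k$ entries $(\mu,t)$.

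Let $\mathcal G$ be the complement of the wall in $(**)$. It is open. It is dense because polynomials are dense and the wall meets $P_R$ in a nowhere dense set for all large $R$.

Given $U$, $\mu$ and $\lambda$, take $\zeta$ from $(**)$. Let $\Xi\subset\mathbb R^n$ consist of the points whose coordinates all occur in $\zeta$. Put $N=L^n$ and $r=nL$. If $v$ agrees with $u$ to order $r$ on $\Xi$, then

$$U'(x,\mu')=U(x,\mu')+v(x)-u(x)$$

satisfies $H_\zeta U'=H_\zeta U$ and $U'(\cdot,\mu)=v$. Since $U'\to U$ as $v\to u$, the equivalence follows from $(**)$.

Finally, take polynomials $p_i\to u$, and let $\zeta'$ consist of $r+1$ copies of $\zeta$. The polynomials $p_i+H_{\zeta'}(u-p_i)$ converge to $u$ and have the required derivatives on $\Xi$. □

The last assertion of Theorem 4.3 gives a transfer principle.

**COROLLARY 4.2.** *Let $\varphi$ be an elementary formula, and fix $\lambda$. If $\varphi(p,\lambda,1)$ holds for every polynomial map $p$, then $\varphi(U(\cdot,\mu),\lambda,1)$ holds for every $U\in\mathcal G$ and every $\mu\in(-1,1)^l$.*

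*Remark.* The results concern finite dimensional spaces and $C^\infty$ data. Once $r$ is known, the criterion in Theorem 4.1 is obtained by quantifier elimination, but we give neither a closed form for it nor a practical bound on $r$. A particular map with infinitely many relations among its Taylor coefficients, such as a polynomial, may be exceptional at every order. Structural degeneracies, such as repeated constraints or the gradient structure of an optimality system, can be written into the formula, so that only the free data must avoid $\Sigma$.
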